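\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Adv}{Adv}

\title{Cluster-Wise Linear Classifiers Can Need $\exp(D^{3/5-o(1)})$
Clusters to Beat Chance: A Convex Example with Gaussian Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A medical prediction is easier to explain when it assigns the patient to
a cluster and then applies a linear classifier. Brisimi et al.\ proposed
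Joint Clustering and Classification (JCC) for this purpose and bounded its
generalization gap. We ask how many clusters such a method needs. For
every $\kappa<3/5$ and all large $D$, we give a population with $D$
independent Gaussian features that satisfies the JCC model exactly: its
negative class is a convex polyhedron. Yet every score that is affine on
each of at most $\exp(D^{\kappa})$ convex clusters has an area under the
ROC curve of $1/2\pm D^{-\Omega(1)}$. Known counting arguments give the
exponent $1/2$ and cannot give more. The construction restricts the
spectral edge of a random matrix to a random subspace. We also show that,
for $\sigma<1/5$, label noise of rate $\exp(-D^{\sigma})$ can keep the
union of the halfspaces that minimize the population JCC objective at
chance level, for every number of clusters and every choice of weights.
\end{abstract}

\section{Introduction}

A hospital that predicts admissions from electronic health records also
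wants to know why a patient has been flagged. Patients are admitted for
different reasons, so one linear rule may not suit all of them. Brisimi
et al.~\cite{B} model the hospitalized patients as a union of hidden
clusters, each linearly separable from those who stay out of the hospital.
Their {\em Joint Clustering and Classification (JCC)} problem fits $L$
clusters and $L$ classifiers together. Their {\em Alternating Clustering
and Classification (ACC)} algorithm solves it locally and routes each new
patient to one of the classifiers.

The guarantees in \cite{B} bound the test error by the training error plus
a term that grows with $L$ and with the number $D$ of features. They do
not say how large $L$ must be before the error can be small. The natural
improvement would be a guarantee relative to the best possible classifier,
at least on well-behaved populations.

In this paper we limit how far such an improvement can go. Our features
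are independent standard Gaussians, the classes are balanced, and the
negative class is a convex polyhedron. The positive class is then a finite
union of linearly separable clusters, as \cite{B} assumes, although their
number is very large. The question is whether fewer clusters can recover
{\em any} appreciable part of the signal.

\subsection{Contributions and Organization}

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:model}
describes the classifiers and the performance metrics.

Section~\ref{sec:low} contains the results, all of which concern large
$D$. For each $\kappa<3/5$ we obtain a population of the above kind on
which $\exp(D^\kappa)$ clusters do essentially no better than guessing.
The bound covers ACC with any set of routing features, and every other
method that uses convex clusters with one linear classifier each. Its main
ingredient is a convex function of a Gaussian vector that has unit
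variance but whose mean barely responds to any shift of squared length
$D^\kappa$. We show that this ingredient cannot reach the exponent $2/3$.
We then allow arbitrarily many clusters and show that a very small amount
of label noise can defeat the population JCC objective.
Section~\ref{sec:concl} concludes, and the proofs are in the appendices.

\textbf{Notation:} Vectors are bold, a prime denotes transposition, and
$a_+=\max(a,0)$. We write $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\fr$
for the Euclidean, operator and Frobenius norms. The standard Gaussian
measure is $\gamma$, and $\bz$ is a vector with law $\gamma$. A polyhedron
is an intersection of finitely many closed halfspaces. Positive constants
$c,C$ may change from line to line. They may depend on the fixed exponents
but not on the dimension.

\section{Related Work}\label{sec:rel}

The closest work is by De, Nadimpalli and Servedio~\cite{DNS}, who
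approximate convex sets in Gaussian measure by intersections of
halfspaces. Building on \cite{KOS,DS}, they show that error $1/2-\epsilon$
can require $2^{\Omega(\epsilon\sqrt D)}$ halfspaces when
$\epsilon\gg D^{-1/2}\log D$. They also show that $(D/\epsilon)^{O(D)}$
halfspaces always achieve error $\epsilon$. For upper bounds that are
exponential in $D$, see \cite[App.~A.6]{GHK}, which uses~\cite{Nad}.

The region that ACC labels negative need not be convex, so a lower bound
for intersections of halfspaces does not by itself apply to ACC. The
counting argument behind the bound above does apply, through the
VC-dimension estimate of \cite[Thm.~4.4]{B}. We know of no stronger
published bound for this class. At fixed accuracy, counting cannot go
beyond $\exp(O(\sqrt D\log D))$, because every convex set is approximated
by a polynomial of degree $O(\sqrt D)$~\cite{KOS}.

The convex polytope machine~\cite{Kan} shares with JCC the feature that
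each negative sample is charged once per classifier. Convex losses are
known to fail under random label noise on specially designed
distributions~\cite{LS}, and the hinge loss is inconsistent under bounded
noise~\cite{ABHU}. Our noise result uses Gaussian features and is driven
by the repeated charge.

Our tools are Harg\'e's convex comparison inequality~\cite{Har}, Stein's
method~\cite{CGS}, and a formula of Br\'ezin and Hikami~\cite{BH}. We also
use the phenomenon, from \cite{BBP,Pec}, that a small perturbation does
not move the edge of a random spectrum. The construction can be seen as a
matrix analogue of Nazarov's random polytope~\cite{Naz}. Bounding the bias
of every large cell from one side is in the spirit of corruption bounds in
communication complexity.

\section{Cluster-Wise Linear Classifiers}\label{sec:model}

\subsection{JCC and ACC}

Let $f_l(\bx)=\bx'\bbeta^l+\beta^l_0$ for $l=1,\dots,L$. Take the JCC
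objective of \cite[Eq.~(3)]{B}, minimize over the slacks and the cluster
assignments, and divide by $\lambda^-N^-$. The result is
\begin{equation}\label{eq:J}
J=\frac{\nu}{2}\sum_{l=1}^L\|\bbeta^l\|^2
 +\rho\,\E_+\Big[\min_l\,(1-f_l)_+\Big]
 +\sum_{l=1}^L\E_-\big[(1+f_l)_+\big],
\end{equation}
to be minimized subject to $\|\bbeta^l\|_1\le T^l$. Here
$\nu=1/(\lambda^-N^-)$ and $\rho=\lambda^+N^+/(\lambda^-N^-)$, where
$\lambda^\pm$ are the class weights and $N^\pm$ the class sizes. The
averages $\E_\pm$ are over the positive and the negative samples. In the
{\em population objective} they are taken under the laws $\PP_\pm$ of
$\bx$ given the recorded label.

The choice $f_l\equiv-1$ for all $l$ has $J=2\rho$. Changing $f_1$ to the
constant $1$ gives $J=2$. Hence every minimizer has
$J\le2\min(1,\rho)$. Each classification step of ACC optimizes every $f_l$
for its own cluster, so it also ends with $J\le2\rho$.

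ACC routes a test sample by a subset $\mathcal C$ of the features. Its
score is $f_{l(\bx)}(\bx)$, where
$l(\bx)=\arg\max_l\bx_{\mathcal C}'\bbeta^l_{\mathcal C}$. We break ties
by the lowest index.

\subsection{Scores with convex clusters}

A {\em convex partition} is a partition of the space into finitely many
convex Borel sets, called cells. An {\em $L$-piece score} is a function
that is affine on each cell of a convex partition with at most $L$ cells.
It need not be continuous. The ACC score is an $L$-piece score for every
$\mathcal C$. So are the score $\max_lf_l$, any rule that routes to the
nearest of $L$ centroids and then applies a linear classifier, and any
decision tree with linear splits and $L$ leaves.

\subsection{Performance metrics}

Let $\bx\sim\gamma$ and let $K\subset\R^D$ satisfy $\gamma(K)=1/2$. The
true label is negative on $K$ and positive elsewhere. The {\em advantage}
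of an alarm set $E$ is its detection rate minus its false alarm rate:
\[
\Adv(E)=\gamma(E\mid K^c)-\gamma(E\mid K)=2\gamma(E)-4\gamma(E\cap K).
\]
Suppose $|\Adv(\{s\ge\theta\})|\le\epsilon$ for every threshold $\theta$.
Then the ROC curve of the score $s$ stays within $\epsilon$ of the
diagonal, and the area under it (AUC) is within $\epsilon$ of $1/2$.

\section{Lower Bounds}\label{sec:low}

\subsection{The number of clusters}

Our main result is the following. Its proof is in Appendix~\ref{app:A}.

\begin{thm}\label{thm:main}
Fix $0<\kappa<3/5$. There is $c>0$ such that for all large $D$ there is a
polyhedron $K\subset\R^D$ with $\gamma(K)=1/2$ and the following property.
Every $L$-piece score $s$ with $L\le\exp(D^\kappa)$ satisfies
\[
|\Adv(\{s\ge\theta\})|\le D^{-c}\quad\text{for all }\theta\in\R.
\]
In particular, its AUC is within $D^{-c}$ of $1/2$.
\end{thm}

Theorem~\ref{thm:main} holds however the score is trained, so neither more
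data nor an exact JCC solver can help. By contrast, polynomial regression
learns the same $K$ to any fixed accuracy with $\exp(O(\sqrt D\log D))$
coefficients~\cite{KOS}. Requiring convex clusters with linear classifiers
thus increases the size of the model superpolynomially.

\subsection{A convex function that ignores shifts}

Harg\'e's inequality says that conditioning a Gaussian on a convex cell
raises the mean of a convex function no more than shifting the Gaussian to
the barycenter of that cell would. Among $L$ cells, a typical barycenter
has squared norm $O(\log L)$. This leads to the next result, which is
proved in Appendix~\ref{app:B}.

\begin{prop}\label{prop:flat}
Fix $0<\kappa<3/5$. There are $a,C>0$ such that for all large $n$ there is
a convex Lipschitz function $h:\R^n\to\R$ with $\E h(\bz)=0$,
$\E h(\bz)^2=1$, $\E h(\bz)^4\le C$, and
\[
\E h(\bz+\bfm)\le n^{-a}\quad\text{whenever }\|\bfm\|^2\le n^\kappa.
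\]
\end{prop}

The exponent can be explained informally. Map $\bz$ linearly to a random
$r\times r$ Hermitian matrix, and let $h$ measure the top of its spectrum.
The top fluctuates by a relative amount $r^{-2/3}$. A shift can move it in
two ways. It can create an outlying eigenvalue, which takes
$\|\bfm\|^2\approx r$. It can also stretch the whole spectrum, which takes
$\|\bfm\|^2\approx nr^{-2/3}$. The two costs agree at $r=n^{3/5}$.

Proposition~\ref{prop:flat} cannot be improved by much, as
Appendix~\ref{app:C} shows.

\begin{prop}\label{prop:limit}
For every $C$ there is $c>0$ such that, for all large $n$, every convex
Lipschitz $h:\R^n\to\R$ with $\E h(\bz)=0$, $\E h(\bz)^2=1$ and
$\E h(\bz)^4\le C$ satisfies $\E h(\bz+\bfm)\ge c$ for some $\bfm$ with
$\|\bfm\|^2\le n^{2/3}$.
\end{prop}

\subsection{JCC with arbitrarily many clusters}

With correct labels, one cluster per facet of $K$, and large enough
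coefficients, both loss terms in (\ref{eq:J}) can be made arbitrarily
small. A wrongly recorded negative, however, is charged by every
classifier that flags it. The next theorem shows that this can remove the
benefit of additional clusters. Its proof is in Appendix~\ref{app:D}.

\begin{thm}\label{thm:noise}
Fix $0<\sigma<1/5$. There is $c>0$ such that for all large $D$ there is a
polyhedron $K\subset\R^D$ with $\gamma(K)=1/2$ and the following property.
Let each label be flipped independently with probability
$\eta\in[\exp(-D^\sigma),1/2]$. Let $J$ be the population objective, with
any $L\ge1$, $\rho>0$, $\nu\ge0$ and $T^l\ge0$.
\begin{enumerate}
\item[(i)] If $J\le D$, as holds for every minimizer, then
$|\Adv(\{\max_lf_l\ge0\})|\le D^{-c}$.
\item[(ii)] Suppose $\rho\le1/2$. If $J\le2\rho$, as holds for every
minimizer and after every classification step of ACC, then the ACC rule
with threshold $0$ has detection rate at most $D^{-c}$ for every
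$\mathcal C$.
\end{enumerate}
\end{thm}

In this population the best classifier disagrees with the recorded label
with probability only $\eta$, and it has the form $\max_lf_l\ge0$.

\section{Conclusions}\label{sec:concl}

A convex negative class and Gaussian features do not ensure that a
moderate number of clusters is useful. For any $\kappa<3/5$, cluster-wise
linear classifiers with convex clusters can remain at chance level up to
$\exp(D^\kappa)$ clusters. A guarantee for ACC relative to the best
classifier therefore needs further assumptions, such as a small number of
true clusters.

Two questions remain open. The best exponent in Theorem~\ref{thm:main}
lies between $3/5$ and $1$, the upper end following from \cite{DNS}, and
Proposition~\ref{prop:limit} shows that our route stops at $2/3$. Also,
when $L$ exceeds the range of Theorem~\ref{thm:main} and $\rho>1/2$, our
results cover the rule $\max_lf_l\ge0$ but not the ACC routing rule.

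\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:A}

We use the following case of Harg\'e's inequality.

\begin{thm}[\cite{Har}]\label{thm:harge}Let $R\subset\R^n$ be convex with $\gamma(R)>0$, and let
$\bfm_R=\E[\bz\mid\bz\in R]$. Every convex Lipschitz function $h$
satisfies $\E[h(\bz)\mid\bz\in R]\le\E h(\bz+\bfm_R)$.
\end{thm}

Fix $\kappa_1\in(\kappa,3/5)$. Let $h$ and $a$ be given by
Proposition~\ref{prop:flat} for the exponent $\kappa_1$.

\begin{lem}\label{lem:cells}
For large $n$, let $E$ be a union of cells of a convex partition of $\R^n$
with at most $\exp(n^{\kappa_1}/4)$ cells. Then
$|\E[h(\bz)1_E(\bz)]|\le2n^{-a}$.
\end{lem}

\begin{proof}
For a cell $R$ of positive measure, Jensen's inequality gives
\[
e^{\|\bfm_R\|^2}\le\E\big[e^{\bfm_R'\bz}\mid\bz\in R\big]
\le e^{\|\bfm_R\|^2/2}/\gamma(R).
\]
So if $\gamma(R)\ge\exp(-n^{\kappa_1}/2)$, then
$\|\bfm_R\|^2\le n^{\kappa_1}$, and Theorem~\ref{thm:harge} gives
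$\E[h\mid R]\le n^{-a}$. The other cells have total measure at most
$\exp(-n^{\kappa_1}/4)$. By Cauchy--Schwarz they contribute at most
$\exp(-n^{\kappa_1}/8)$. Hence $\E[h1_E]\le2n^{-a}$. The same bound holds
for $E^c$, and $\E[h1_E]=-\E[h1_{E^c}]$.
\end{proof}

We now turn this lack of correlation into approximate independence. Choose
$b>0$ with $(1-b)\kappa_1>\kappa$ and $b<(1-b)a$. Set
$k=\lfloor D^b\rfloor$ and $n=\lfloor D/k\rfloor$. For large $D$,
\[
k\le n^a\qquad\text{and}\qquad2\exp(D^\kappa)\le\exp(n^{\kappa_1}/4).
\]
Let $\bx^1,\dots,\bx^k$ be disjoint blocks of $n$ coordinates of
$\bx\sim\gamma$. Define
\[
h_j=h(\bx^j),\qquad S=k^{-1/2}\sum_{j=1}^kh_j,\qquad S_j=S-k^{-1/2}h_j.
\]
Then $S$ is a convex function of $\bx$.

Let $E=\{s\ge\theta\}$ for a score $s$ as in the theorem. Splitting each
cell at the threshold shows that $E$ is a union of cells of a convex
partition with at most $2L$ cells. Fixing all coordinates outside block
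$j$ leaves a convex partition of $\R^n$ with no more cells, and fixes
$S_j$. By Lemma~\ref{lem:cells}, every bounded measurable $g$ satisfies
\begin{equation}\label{eq:slice}
|\E[1_Eh_jg(S_j)]|\le2n^{-a}\|g\|_\infty .
\end{equation}

Let $\xi\sim N(0,1)$ and let $\varphi$ be $1$-Lipschitz. Stein's equation
$\dot g(t)-tg(t)=\varphi(t)-\E\varphi(\xi)$ has a solution with
$\|g\|_\infty,\|\dot g\|_\infty,\|\ddot g\|_\infty\le2$
\cite[Lemma~2.4]{CGS}. By Taylor's theorem,
\[
\big|g(S)-g(S_j)-k^{-1/2}h_j\dot g(S)\big|\le h_j^2/k.
\]
Multiply by $k^{-1/2}h_j1_E$, sum over $j$, and apply (\ref{eq:slice}).
This gives
\[
\big|\E[1_E(Sg(S)-\dot g(S))]\big|
\le4\sqrt k\,n^{-a}+2\,\E\Big|\frac1k\sum_jh_j^2-1\Big|
 +\frac{\E|h_1|^3}{\sqrt k}\le\frac{C}{\sqrt k}.
\]
Thus $|\E[1_E\varphi(S)]-\gamma(E)\E\varphi(\xi)|\le Ck^{-1/2}$. Bounding
the indicator of $(-\infty,t]$ from above and below by ramps of width
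$k^{-1/4}$, we obtain
\begin{equation}\label{eq:indep}
\big|\gamma(E\cap\{S\le t\})-\gamma(E)\PP[\xi\le t]\big|\le Ck^{-1/4}
\quad\text{for all }t.
\end{equation}

By (\ref{eq:indep}) with $E=\R^D$, there is $t=O(k^{-1/4})$, independent
of the score, such that the closed convex set $K_0=\{S\le t\}$ has measure
in $(1/2,\,1/2+Ck^{-1/4}]$. This set is a decreasing limit of polyhedra.
Take one whose measure exceeds $\gamma(K_0)$ by at most $k^{-1/4}$, and
cut it with one more halfspace so that its measure is exactly $1/2$. The
resulting polyhedron $K$ has $\gamma(K\triangle K_0)\le Ck^{-1/4}$. Now
(\ref{eq:indep}) gives $|\Adv(E)|\le Ck^{-1/4}\le D^{-b/5}$ for large $D$.
\qed

\section{Proof of Proposition \ref{prop:flat}}\label{app:B}

Fix $\delta\in(0,1/30)$ with $(1-4\delta)/(5/3+8\delta)>\kappa$. Set
\[
r=\lfloor n^{1/(5/3+8\delta)}\rfloor,\qquad\omega=r^{-\delta},
\qquad\tau=r^{1/6}.
\]
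Throughout, $n$ is large. In particular,
\begin{equation}\label{eq:par}
r^{5/3}\omega^{-8}\le n\le r^2\qquad\text{and}\qquad n^\kappa\le r\omega^4.
\end{equation}
Call an event {\em negligible} if its probability is at most
$\exp(-r^c)$. By Cauchy--Schwarz, a variable whose second moment is
bounded by a fixed power of $r$ contributes at most $1/r$ to an
expectation on such an event.

\subsection{An edge statistic}

Let $\HH$ be the real vector space of traceless $r\times r$ Hermitian
matrices, with the Frobenius inner product. Its dimension is $r^2-1$. Let
$Z$ be a standard Gaussian vector in $\HH$. With an independent
$\xi\sim N(0,1)$, the matrix $\Gamma=Z+\xi I/\sqrt r$ has density
proportional to $\exp(-\tr\Gamma^2/2)$, so it is a GUE matrix. We use
three known facts about it.
\begin{enumerate}
\item[(F1)] If $B$ is Hermitian with eigenvalues $b_j$ and $t>0$, then
\cite{BH}
\[
\E\tr e^{t(\Gamma+B)}=\frac{e^{t^2/2}}{2\pi i\,t}
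\oint e^{tu}\prod_{j=1}^r\Big(1+\frac{t}{u-b_j}\Big)\,du,
\]
where the contour encloses all the $b_j$.
\item[(F2)] The eigenvalues of $\Gamma$ are determinantal with a positive
semidefinite kernel \cite[Ch.~3]{AGZ}. By Hadamard's inequality, each
correlation function is at most the product of the one-point functions.
\item[(F3)] The variable $\tau(\lambda_{\max}(\Gamma)-2\sqrt r)$ converges
in law to the Tracy--Widom distribution, whose support is unbounded above
\cite[Ch.~3]{AGZ}.
\end{enumerate}
Define $G(A)=\tr\exp(\tau(A-2\sqrt r\,I))$ and $\mu=\E G(Z)$.

\begin{lem}\label{lem:gue}
Let $|\alpha-1|\le r^{-2/3}$. Let $B\in\HH$ satisfy
$\|B\|_\op\le\sqrt r/4$ and $\|B\|_\fr\le r^{2/3}/2$. Then
\[
|\E G(\alpha Z+B)-\mu|
\le C\big(r^{2/3}|\alpha-1|+r^{-4/3}\|B\|_\fr^2+r^{-2/3}\big).
\]
Moreover, $\mu\le C$, $\E G(\alpha Z)^4\le C$, and
$\PP[G(\alpha Z)\ge\mu+1]\ge c$.
\end{lem}

\begin{proof}
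Put $\Psi(t,B)=e^{-2t\sqrt r}\,\E\tr e^{t(\Gamma+B)}$. We first estimate
it for $\tau/2\le t\le8\tau$ and for $B\in\HH$ with
$\|B\|_\op\le\sqrt r/2$ and $\|B\|_\fr\le r^{2/3}$. Substituting
$u=v-t/2$ in (F1) gives
\[
\Psi(t,B)=\frac{e^{-2t\sqrt r}}{2\pi i\,t}\oint_{|v|=\sqrt r}
\exp\Big(tv+\sum_j\phi(v-b_j)\Big)\,dv,
\]
where
\[
\phi(w)=\log\frac{w+t/2}{w-t/2}
=\sum_{k\text{ odd}}\frac2k\Big(\frac{t}{2w}\Big)^k.
\]
For $|w|\ge\sqrt r/2$, the series gives $|\phi(w)-t/w|\le C/r$ and
$|\ddot\phi(w)|\le Cr^{-4/3}$. Since $\sum_jb_j=0$, on the contour we have
\[
\sum_j\phi(v-b_j)=r\phi(v)+O\big(r^{-4/3}\|B\|_\fr^2\big),
\qquad r\phi(v)=rt/v+O(1).
\]
In addition,
\[
\frac{e^{-2t\sqrt r}}{t}\oint\big|e^{tv+rt/v}\big|\,|dv|
=\frac{\sqrt r}{t}\int_{-\pi}^{\pi}
e^{-2t\sqrt r(1-\cos\vartheta)}\,d\vartheta
\le\frac{C\sqrt r}{t\,(t\sqrt r)^{1/2}}\le C.
\]
It follows that
\begin{equation}\label{eq:Psi}
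\Psi(t,0)\le C,\qquad|\Psi(t,B)-\Psi(t,0)|\le Cr^{-4/3}\|B\|_\fr^2.
\end{equation}

Now let $\alpha$ and $B$ be as in the lemma. We have
\[
\E G(\alpha\Gamma+B)=e^{2r^{2/3}(\alpha-1)}\Psi(\alpha\tau,B/\alpha)
=e^{\alpha^2\tau^2/(2r)}\,\E G(\alpha Z+B),
\]
and $\tau^2/r=r^{-2/3}$. The function $\alpha\mapsto\E G(\alpha\Gamma)$ is
convex and nonnegative. By (\ref{eq:Psi}) it is bounded by $C$ for
$|\alpha-1|\le2r^{-2/3}$. It is therefore $Cr^{2/3}$-Lipschitz for
$|\alpha-1|\le r^{-2/3}$. Together with (\ref{eq:Psi}), this proves the
first claim and $\mu\le C$.

Expand $G(\alpha\Gamma)^4$ as a sum over four eigenvalue indices, and
group the terms according to which indices coincide. By (F2),
\[
\E G(\alpha Z)^4\le\E G(\alpha\Gamma)^4
\le\sum_{\Pi}\prod_{P\in\Pi}
e^{2|P|r^{2/3}(\alpha-1)}\Psi(|P|\alpha\tau,0)\le C,
\]
where $\Pi$ ranges over the partitions of $\{1,2,3,4\}$.

Finally,
$\log G(\alpha Z)\ge\alpha\tau(\lambda_{\max}(Z)-2\sqrt r)-2$. Since
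$\tau\xi/\sqrt r\to0$, (F3) also holds for $Z$. As $\mu$ is bounded, the
last claim follows.
\end{proof}

We need a Lipschitz version of $G$. Let $\chi(t)=e^t$ for $t\le\log r$,
continue $\chi$ along its tangent line, and set $F=\chi(\log G)$. The
function $\log G$ is convex and $\tau$-Lipschitz. Hence $F$ is convex and
$r^2$-Lipschitz in the Frobenius norm, and
\begin{equation}\label{eq:F}
\min(G,r)\le F\le G,\qquad G-F\le G^2/r,\qquad
0\le F(A)\le1+r^2\|A\|_\fr.
\end{equation}

\subsection{Restriction to a random subspace}

Let $W:\R^n\to\HH$ be a linear map whose entries, in orthonormal bases,
are independent $N(0,1/n)$ variables. For a linear map $V:\R^n\to\HH$ and
$B\in\HH$, define
\[
\Phi(V,B)=\E_{\bz}F(V\bz+B).
\]
This function is nonnegative, convex in $V$, and $r^2$-Lipschitz in $B$.
It is at most $1+r^2(\|V\|_\fr+\|B\|_\fr)$.

Set $\epsilon=r^{-2/3}\omega$ and $q=\lceil5/\delta\rceil$. For
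$j=0,\dots,q$, let $\alpha_j=(1+\epsilon)^{j/2}$ and
\[
\mathcal B_j=\big\{B\in\HH:\ \|B\|_\op\le(j+1)\omega\sqrt r,\ \
\|B\|_\fr\le(j+1)\omega r^{2/3}\big\}.
\]
For fixed $\bz$, the matrix $W\bz$ has the law of $(\|\bz\|/\sqrt n)Z$.
Since $n\ge r^{5/3}$, we have
$\big|\|\bz\|/\sqrt n-1\big|\le r^{-3/4}\le\epsilon$ outside a negligible
event. Lemma~\ref{lem:gue} and (\ref{eq:F}) therefore give constants
$C_1,p>0$ such that
\begin{gather}
\E_W\Phi(\alpha_jW,B)\le\mu+C_1\omega
\quad\text{for all }j\le q\text{ and }B\in\mathcal B_j,\label{eq:ann}\\
\E_W\Phi(W,0)\ge\mu-C_1\omega,\qquad
\E_{W,\bz}F(W\bz)^4\le C_1,\qquad
\PP_{W,\bz}[F(W\bz)\ge\mu+1]\ge p.\label{eq:ann2}
\end{gather}
The main step is to make (\ref{eq:ann}) hold for all shifts at once.

\begin{lem}\label{lem:unif}
Outside a negligible event, $\Phi(W,W\bfm)\le\mu+C_2\omega$ for all $\bfm$
with $\|\bfm\|\le\omega^2\sqrt r$, where $C_2$ is a constant.
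\end{lem}

\begin{proof}
{\em Step 1: a good event.} Outside a negligible event,
\begin{equation}\label{eq:norms}
\|W\|_\op\le3r/\sqrt n,\qquad
\|W\bfm\|_\op\le C\|\bfm\|\ \text{ for all }\bfm.
\end{equation}
The first inequality is the usual bound on the norm of a Gaussian matrix,
and it implies $\|W\|_\fr\le3r$. For the second, fix unit vectors
$\bfm\in\R^n$ and $\mathbf u\in\mathbb C^r$. Then
$\mathbf u^*(W\bfm)\mathbf u$ is a centered Gaussian with variance at most
$1/n$. A union bound over $1/4$-nets of the two spheres, which involves at
most $9^{n+2r}$ pairs, gives the claim.

Let $\mathcal N_j\subset\mathcal B_j$ be an $r^{-3}$-net in the Frobenius
norm with at most $(3r^4)^{r^2}$ points. For $B\in\mathcal N_j$, put
\[
\mathcal S_{j,B}=\{V:\ \Phi(\alpha_jV,B)\le\mu+2C_1\omega\}.
\]
By (\ref{eq:ann}) and Markov's inequality,
$\PP[W\in\mathcal S_{j,B}]\ge1/r$. Gaussian concentration in the form of
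\cite{Mau} states that every closed set $\mathcal S$ satisfies
\[
\PP[W\in\mathcal S]\;\PP[\mathrm{dist}_\fr(W,\mathcal S)\ge d]
\le e^{-nd^2/4}.
\]
Take $d^2=r^{1/3}\omega^7$. Then $nd^2\ge r^{2+\delta}$ by (\ref{eq:par}).
By a union bound, outside a negligible event, $W$ is within distance $d$
of every $\mathcal S_{j,B}$ with $j\le q$ and $B\in\mathcal N_j$. Fix a
$W$ that has this property and satisfies (\ref{eq:norms}).

{\em Step 2: a recursion.} Let
$Y_j=\sup_{B\in\mathcal B_j}\Phi(\alpha_jW,B)$. The crude bound on $\Phi$
gives $Y_q\le r^4$. Let $j<q$ and $B\in\mathcal N_j$. Choose $\Delta$ with
$\|\Delta\|_\fr\le d$ and $W-\Delta\in\mathcal S_{j,B}$. We have
\[
W=\frac1{1+\omega}(W-\Delta)+\frac{\omega}{1+\omega}(W+\Delta/\omega).
\]
Since $\Phi$ is convex in $V$ and nonnegative,
\begin{equation}\label{eq:conv}
\Phi(\alpha_jW,B)\le\mu+2C_1\omega
+\omega\,\Phi\big(\alpha_j(W+\Delta/\omega),B\big).
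\end{equation}

Any linear maps $U$ and $V$ satisfy
\[
(U+V)(U+V)'\preceq(1+\epsilon)UU'+(1+1/\epsilon)VV'.
\]
Enlarging the covariance of a Gaussian cannot decrease the mean of a
convex function. Apply this with $U=\alpha_jW$ and
$V=\alpha_j\Delta/\omega$. Writing
$\tilde\Delta=\sqrt{1+1/\epsilon}\;\alpha_j\Delta/\omega$, and letting
$\tilde\bz$ be an independent copy of $\bz$, we get
\begin{equation}\label{eq:dom}
\Phi\big(\alpha_j(W+\Delta/\omega),B\big)
\le\E_{\tilde\bz}\,\Phi\big(\alpha_{j+1}W,\,B+\tilde\Delta\tilde\bz\big).
\end{equation}
Here $\|\tilde\Delta\|_\fr^2\le4d^2/(\epsilon\omega^2)=4r\omega^4$. By
Gaussian concentration,
$\|\tilde\Delta\tilde\bz\|_\fr\le\omega\sqrt r$ except with probability
$\exp(-c/\omega^2)$, which is negligible. When this inequality holds,
$B+\tilde\Delta\tilde\bz\in\mathcal B_{j+1}$. The right side of
(\ref{eq:dom}) is therefore at most $Y_{j+1}+1$.

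Passing from the net to all of $\mathcal B_j$ costs at most $1/r$. So
(\ref{eq:conv}) yields
\[
Y_j\le\mu+C\omega+\omega Y_{j+1}\qquad(j<q).
\]
Iterating, and using $\mu\le C$, we obtain
\[
Y_0\le\frac{\mu+C\omega}{1-\omega}+\omega^qr^4\le\mu+C_2\omega.
\]

{\em Step 3: the actual shifts.} If $\|\bfm\|\le\omega^2\sqrt r$, then
(\ref{eq:par}) and (\ref{eq:norms}) give
$\|W\bfm\|_\op\le C\omega^2\sqrt r$ and
$\|W\bfm\|_\fr\le3\omega^6r^{2/3}$. Hence $W\bfm\in\mathcal B_0$, and
$\Phi(W,W\bfm)\le Y_0$.
\end{proof}

\subsection{Choice of the subspace}

Let $X=\mu+C_2\omega-\Phi(W,0)$. By Lemma~\ref{lem:unif}, $X\ge0$ outside
a negligible event. By (\ref{eq:ann2}), $\E X\le C\omega$. Hence
$\E|X|\le C\omega$. By Markov's inequality and (\ref{eq:ann2}), for a
large enough constant $C$ each of the bounds
\[
|\Phi(W,0)-\mu|\le C\omega,\qquad\E_{\bz}F(W\bz)^4\le C
\]
fails with probability at most $p/8$. Also by (\ref{eq:ann2}), the bound
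$\PP_{\bz}[F(W\bz)\ge\mu+1]\ge p/2$ holds with probability at least $p/2$.
So some $W$ satisfies all three bounds and the conclusion of
Lemma~\ref{lem:unif}.

For this $W$, the standard deviation $\varsigma$ of $F(W\bz)$ is at least
$\sqrt{p/8}$. Define
\[
h(\bz)=\big(F(W\bz)-\Phi(W,0)\big)/\varsigma.
\]
This function is convex and Lipschitz and has the required moments. If
$\|\bfm\|^2\le n^\kappa$, then (\ref{eq:par}) and Lemma~\ref{lem:unif}
give
\[
\E h(\bz+\bfm)=\big(\Phi(W,W\bfm)-\Phi(W,0)\big)/\varsigma
\le C\omega\le n^{-\delta/3}.
\]
This proves the proposition with $a=\delta/3$.
\qed

\section{Proof of Proposition \ref{prop:limit}}\label{app:C}

Let $t=n^{1/3}$ and $u(\bfm)=\E h(\bz+\bfm)$. Put
$M=\max_{\|\bfm\|\le t}u(\bfm)$, which is at least $u(\mathbf 0)=0$, and
put $I=\E[\bz'\nabla h(\bz)]$. H\"older's inequality gives $\E|h|\ge c$.
The Gaussian $L^1$ Poincar\'e inequality
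$\E|h-\E h|\le\sqrt{\pi/2}\,\E\|\nabla h\|$ \cite{Pis} then gives
$\E\|\nabla h\|\ge c_1$ for a constant $c_1>0$.

By convexity, $u(\bfm)\ge h(\bfm)\ge h(\bx)+(\bfm-\bx)'\nabla h(\bx)$ for
almost every $\bx$. Maximizing over $\bfm$ and then averaging over
$\bx\sim\gamma$ gives $M\ge c_1t-I$. This settles the case $I\le c_1t/2$.

Otherwise, draw $\bfm$ with independent $N(0,v)$ coordinates, where
$v=t^2/(4n)$. By convexity,
\[
\E u(\bfm)=\E h(\sqrt{1+v}\,\bz)\ge(\sqrt{1+v}-1)I\ge vI/3\ge c_1/24.
\]
Cauchy--Schwarz applied to the Gaussian change of measure gives
$u(\bfm)\le e^{\|\bfm\|^2/2}$. Also $\E e^{\|\bfm\|^2}\le e^{t^2}$ and
$\PP[\|\bfm\|>t]\le e^{-n/2}$. So the event $\|\bfm\|>t$ contributes at
most $o(1)$ to $\E u(\bfm)$, and $M\ge c_1/24-o(1)$.
\qed

\section{Proof of Theorem \ref{thm:noise}}\label{app:D}

Fix $\kappa$ with $(1+\sigma)/2<\kappa<3/5$, and take $K$ from
Theorem~\ref{thm:main}. The recorded classes have laws
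\[
\PP_+=(1-\eta)\gamma(\cdot\mid K^c)+\eta\gamma(\cdot\mid K),\qquad
\PP_-=(1-\eta)\gamma(\cdot\mid K)+\eta\gamma(\cdot\mid K^c).
\]
Thus $\PP_-\ge2\eta\gamma$ and $\PP_+(E)-\PP_-(E)=(1-2\eta)\Adv(E)$.

Suppose $J\le D$, and let $s=\max_lf_l$. We claim that
\begin{equation}\label{eq:all}
|\Adv(\{s\ge\theta\})|\le D^{-c}\quad\text{for all }\theta\ge-1+1/D.
\end{equation}
Let $H_l=\{f_l\ge\theta\}$. If some $H_l$ is the whole space, the
advantage is zero. Empty sets can be dropped. So we may write
$H_l=\{\mathbf a_l'\bx\ge t_l\}$ with $\|\mathbf a_l\|=1$. On $H_l$ we
have $1+f_l\ge1/D$. The last term of (\ref{eq:J}) therefore gives
\begin{equation}\label{eq:budget}
\sum_l\gamma(H_l)\le\frac{DJ}{2\eta}\le\exp(2D^\sigma).
\end{equation}

Call $H_l$ {\em near} if $t_l\le\sqrt{D^\kappa/2}$, and {\em far}
otherwise. A near halfspace has measure at least $\exp(-D^\kappa/2)$. By
(\ref{eq:budget}), at most $\exp(D^\kappa)$ halfspaces are near. Their
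union is a superlevel set of the maximum of the corresponding $f_l$. By
Theorem~\ref{thm:main}, its advantage is at most $D^{-c}$ in absolute
value.

Let $O=\{\|\bx\|^2\le D+D^\kappa/4\}$. Chebyshev's inequality gives
$\gamma(O^c)\le32D^{1-2\kappa}$. If $H_l$ is far and $\bx\in H_l\cap O$,
then the component of $\bx$ orthogonal to $\mathbf a_l$ has squared norm
at most $D-D^\kappa/4$. This component is independent of
$\mathbf a_l'\bx$. The bound $\PP[\chi^2_k\le k-y]\le e^{-y^2/(4k)}$ gives
\[
\gamma(H_l\cap O)\le\gamma(H_l)\exp(-D^{2\kappa-1}/100).
\]
Since $2\kappa-1>\sigma$, (\ref{eq:budget}) shows that the far halfspaces
together cover measure $O(D^{1-2\kappa})$. Adding them changes the
advantage by at most twice that amount. This proves (\ref{eq:all}) after
decreasing $c$, and $\theta=0$ gives (i).

For (ii), let $g=\min(2,(1+s)_+)$. Integrating (\ref{eq:all}) over
$\theta\in[-1,1]$ gives $\E_+g-\E_-g\le2D^{-c}+1/D$. On the other hand,
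\[
2\rho\ge J\ge\rho\,(2-\E_+g)+\E_-g,
\]
so $\E_-g\le\rho\,\E_+g\le\E_+g/2$. Hence $\E_+g\le4D^{-c}+2/D$. Whatever
$\mathcal C$ is, ACC raises an alarm only where $s\ge0$, and there
$g\ge1$. Since $\gamma(\cdot\mid K^c)\le2\PP_+$, the detection rate is at
most $2\,\E_+g$. Decreasing $c$ once more proves (ii).
\qed

\begin{thebibliography}{99}
\bibitem{B} T.~S. Brisimi, T.~Xu, T.~Wang, W.~Dai, W.~G. Adams, and
I.~Ch. Paschalidis, ``Predicting chronic disease hospitalizations from
electronic health records: An interpretable classification approach,''
{\em Proc. IEEE}, 2018. arXiv:1801.01204.
\bibitem{DNS} A.~De, S.~Nadimpalli, and R.~A. Servedio, ``Gaussian
approximation of convex sets by intersections of halfspaces,'' {\em FOCS},
2024. arXiv:2311.08575.
\bibitem{KOS} A.~Klivans, R.~O'Donnell, and R.~A. Servedio, ``Learning
geometric concepts via Gaussian surface area,'' {\em FOCS}, 2008.
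\bibitem{DS} A.~De and R.~A. Servedio, ``Weak learning convex sets under
normal distributions,'' {\em COLT}, 2021.
\bibitem{GHK} Y.~Gorodzha, S.~Hoehner, and G.~Kur, ``Approximating the
Euclidean ball by polytopes: Surprising rates in high dimensions,''
arXiv:2610.34651, 2026.
\bibitem{Nad} S.~Nadimpalli, ``Optimal sparsification of Gaussian
processes,'' arXiv:2606.19763, 2026.
\bibitem{Kan} A.~Kantchelian, M.~C. Tschantz, L.~Huang, P.~L. Bartlett,
A.~D. Joseph, and J.~D. Tygar, ``Large-margin convex polytope machine,''
{\em NIPS}, 2014.
\bibitem{LS} P.~M. Long and R.~A. Servedio, ``Random classification noise
defeats all convex potential boosters,'' {\em Machine Learning}, vol.~78,
2010.
\bibitem{ABHU} P.~Awasthi, M.-F. Balcan, N.~Haghtalab, and R.~Urner,
``Efficient learning of linear separators under bounded noise,''
{\em COLT}, 2015.
\bibitem{Har} G.~Harg\'e, ``A convex/log-concave correlation inequality
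for Gaussian measure and an application to abstract Wiener spaces,''
{\em Probab. Theory Related Fields}, vol.~130, 2004.
\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao, {\em Normal
Approximation by Stein's Method}. Springer, 2011.
\bibitem{BH} E.~Br\'ezin and S.~Hikami, {\em Random Matrix Theory with an
External Source}. Springer, 2016.
\bibitem{BBP} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e, ``Phase transition
of the largest eigenvalue for nonnull complex sample covariance
matrices,'' {\em Ann. Probab.}, vol.~33, 2005.
\bibitem{Pec} S.~P\'ech\'e, ``The largest eigenvalue of small rank
perturbations of Hermitian random matrices,'' {\em Probab. Theory Related
Fields}, vol.~134, 2006.
\bibitem{Naz} F.~Nazarov, ``On the maximal perimeter of a convex set in
$\R^n$ with respect to a Gaussian measure,'' {\em Lecture Notes in Math.},
vol.~1807, 2003.
\bibitem{AGZ} G.~W. Anderson, A.~Guionnet, and O.~Zeitouni, {\em An
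Introduction to Random Matrices}. Cambridge Univ. Press, 2010.
\bibitem{Mau} B.~Maurey, ``Some deviation inequalities,'' {\em Geom.
Funct. Anal.}, vol.~1, 1991.
\bibitem{Pis} G.~Pisier, ``Probabilistic methods in the geometry of Banach
spaces,'' {\em Lecture Notes in Math.}, vol.~1206, 1986.
\end{thebibliography}

\end{document}
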